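# THE GEOMETRY OF CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far must the leave-one-out score of a prediction method exceed, on the worst data set, the score of the best-fitting member of a model? We determine the asymptotic value of this minimax regret for smooth, non-degenerate proper scoring rules on a compact outcome space. The logarithmic, Brier and Riemannian Hyvärinen scores are included. The model may be any compact subset of a smooth finite-dimensional family of positive densities, so singularities are allowed.

The upper limit of the regret is a supremum of ground-state energies determined by the decision geometry. It is a true limit for regular and for semialgebraic models. For a regular model the energy is an explicit spectral integral. This equals Akaike's penalty under the logarithmic score, but lies strictly below Takeuchi's wherever minimum score estimation is inefficient. Singularities can raise the penalty: under the logarithmic score, a plane curve with a cusp costs about 1.41 parameters.

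## 1. Introduction

Let $S(x,Q)$ be the proper scoring rule of a decision problem with outcome space $\mathcal X$. Write $S(P,Q)$ for its expectation under $P$, $H(P):=S(P,P)$ for the entropy, and $d(P,Q):=S(P,Q)-H(P)$ for the divergence. Following Dawid and Lauritzen [7], we allow randomisation and identify an act with its loss function. An *act* is thus a finite convex combination of functions $S(\cdot,Q)$.

A *prediction rule* $\alpha$ supplies, for each $i\le n$, an act $\alpha_i(\mathbf x_{-i})$ based on the data $\mathbf x=(x_1,\dots,x_n)$ with $x_i$ withheld. Its losses are required to be bounded and measurable in $\mathbf x$. Given a model $\{Q_\theta:\theta\in\Theta\}$, we define:

**Fitted score:** $L_n^*(\mathbf x):=\min_{\theta\in\Theta}L_n(\theta)$, where $L_n(\theta):=\sum_i S(x_i,Q_\theta)$

**Cross-validated score:** $\mathrm{CV}(\alpha,\mathbf x):=\sum_i\alpha_i(\mathbf x_{-i})(x_i)$

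**Minimax regret:** $R_n:=\inf_\alpha\sup_{\mathbf x}\{\mathrm{CV}(\alpha,\mathbf x)-L_n^*(\mathbf x)\}$

So $R_n$ is the least penalty that turns the fitted score into a guarantee of cross-validated performance on every data set. Taking expectations, it also bounds by $R_n/n$ the minimax excess risk over the model, from $n-1$ independent observations of an arbitrary distribution.

Under the smoothness, compactness and non-degeneracy assumptions of § 3, we show:

- For every compact $\Theta$, $\limsup R_n$ is the supremum of the ground-state energies of the small-scale patterns of $\Theta$. If $\Theta$ is semialgebraic, $R_n$ converges (Theorem 5.1).
- For a regular model, $R_n$ converges to the supremum over $\theta$ of the integral (4). This integral depends on the decision metric in directions leaving the model, as well as along it (Theorem 5.2).
- The integral is at most Takeuchi's trace, with equality exactly when the minimum score estimator is efficient. For the logarithmic score it is the dimension of the model.

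Stone [21] showed that, under random sampling, cross-validating the maximum likelihood estimator reproduces the penalty of Akaike [2], or more generally the trace of Takeuchi [23]. Worst-case leave-one-out bounds for particular models were given by Forster and Warmuth [11], and related excess-risk bounds by Mourtada and Gaïffas [17]. The closest result known to us is that of Fogel and Feder [10], who obtain $R_n\to m-1$ for the logarithmic score and the full multinomial model on $m$ outcomes. Their model includes the boundary of the simplex, which ours may not meet. For the sequential counterpart under the logarithmic score, where the regret grows like $\log n$, see [18, 19, 22].

## 2. Cross-validation on a Riemannian space

One case can be solved for every $n$, and suggests the general answer. Let $\mathcal X$ be a compact connected Riemannian manifold without boundary. The extension in [7] of Hyvärinen's score [14] is
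$$S(x,Q)=q^{-1/2}\Delta q^{1/2}(x), \tag{1}$$
for positive $C^2$ densities $q$. Let $q_\theta(x)$ be positive and smooth in $(x,\theta)$, with $\Theta$ compact.

**Theorem 2.1.** *For the score (1), $R_n$ is the largest eigenvalue of $\Delta-L_n^*$ on the product manifold $\mathcal X^n$.*

*Proof.* Since $L_n^*$ is Lipschitz, the largest eigenvalue $\lambda$ has a positive $C^2$ eigenfunction $\kappa$. Normalise it so that $\kappa^2$ is a density, and predict each $x_i$ by its full conditional distribution under $\kappa^2$. As (1) is unaffected by rescaling $q$, the cross-validated score is $\kappa^{-1}\Delta\kappa=L_n^*+\lambda$. This rule has constant regret $\lambda$. By propriety it is Bayes against $\kappa^2$, so it is minimax. □

The density $\kappa^2$ plays for score matching the part that Shtarkov's normalised maximum likelihood [19] plays for coding. We shall see that the loss $\kappa^{-1}\Delta\kappa$, transferred to a tangent space, also governs the other smooth scoring rules asymptotically.

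## 3. General framework

Let $\mathcal X$ be a compact smooth manifold, possibly with boundary, carrying a smooth positive measure. Finite sets are included. Fix an integer $r\ge0$. Let $\mathcal D$ be the set of positive probability densities in $C^r(\mathcal X)$, and $\mathcal P$ the set of all distributions on $\mathcal X$, with the weak topology. We suppose that $S$ is proper on $\mathcal D$, and that $q\mapsto S(\cdot,q)$ is infinitely Fréchet differentiable from $\mathcal D$ to $C(\mathcal X)$.

For $u,v\in U_q:=\{u\in C^r:\mathrm E_qu=0\}$, put
$$D_qu:=-\frac{d}{d\epsilon}S\big(\cdot,q(1+\epsilon u)\big)\Big|_{\epsilon=0},\qquad g_q(u,v):=\mathrm E_q(u\,D_qv).$$
Propriety gives $\mathrm E_qD_qu=0$, as in [7, Theorem 2.1]. Hence the derivative of $H$ at $q$ is $S(\cdot,q)$, and $-g_q$ is its Hessian. So $g_q$ is symmetric and non-negative, and
$$d\big(q(1+u),q\big)=\tfrac12g_q(u,u)+O(\|u\|_{C^r}^3), \tag{2}$$
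locally uniformly in $q$. The form $g$ is the decision metric of [7], and the operator $D$ expresses it relative to the Fisher metric.

Let $\Omega\subseteq\mathbb R^k$ be open, let $\theta\mapsto q_\theta\in\mathcal D$ be a smooth injective immersion of $\Omega$, and let $\Theta\subset\Omega$ be any non-empty compact set. Write $t:=\nabla_\theta\log q_\theta$ and $s:=\nabla_\theta S(\cdot,Q_\theta)=-D_\theta t$.

Our *Standing Assumptions* are that, at each $\theta\in\Theta$:

(i) The range of $D_\theta$, together with the constants, spans a dense subspace of $C(\mathcal X)$.

(ii) $D_\theta$ is essentially self-adjoint in the space $L_0^2(Q_\theta)$ of centred square-integrable functions, and the components of $s$ are in $C^r$.

We use the same symbol for the closure of $D_\theta$. The assumptions hold in the following cases:

- Any smooth proper rule on a finite $\mathcal X$ whose metric $g$ is positive definite.
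- The logarithmic score, where $r=0$ and $D$ is the identity.
- Separable Bregman scores with smooth generator $\psi$ and $\psi''>0$. Here $r=0$, and $Du$ is $q\psi''(q)u$, centred.
- The setting of § 2, where $r=2$ and $D=-\frac12(\Delta+\nabla\log q\cdot\nabla)$.

Assumption (i) makes $D_\theta$ injective and $g_\theta$ positive definite. It also yields:
$$\text{if }\theta\in\Theta,\ P\in\mathcal P\text{ and }P\ne Q_\theta,\text{ then }S(P,q)<S(P,q_\theta)\text{ for some }q\in\mathcal D. \tag{3}$$
For otherwise $P-Q_\theta$ would annihilate both the constants and the range of $D_\theta$.

Put $J:=\mathrm E_\theta(t\,Dt^{\mathsf T})=\mathrm E_\theta\nabla_\theta^2S$ and $K:=\mathrm E_\theta(ss^{\mathsf T})$. Let $Y$ be the centred stationary Gaussian process in $\mathbb R^k$ with covariance $\mathrm E_\theta(s\,e^{-2|\tau|D}s^{\mathsf T})$ at lag $\tau$. For a non-empty compact $A\subset\mathbb R^k$ we introduce:

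**Gain:** $V_A(y):=\max_{a\in A}\,(a^{\mathsf T}y-\frac12a^{\mathsf T}Ja)$

**Energy:** $\mathcal E_\theta(A):=\lim_{\tau\to\infty}\tau^{-1}\log\mathrm E\exp\int_0^\tau V_A(Y_u)\,du$

**Pattern:** $A$ is a *pattern of $\Theta$ at $\theta$* if there are $\theta_l\in\Theta$ with $\theta_l\to\theta$, and $\rho_l\to\infty$, such that $\operatorname{dist}\{a,\rho_l(\Theta-\theta_l)\}\to0$ for every $a\in A$.

Lemma 4.4 shows that the limit defining the energy exists.

Finally, for a subspace $T'\subseteq\mathbb R^k$, let
$$C_\theta(T'):=\frac1\pi\int_0^\infty\log\frac{\det J'}{\det J'_\omega}\,d\omega,\qquad J_\omega:=\mathrm E_\theta\Big(t\,\frac{\omega^2D}{D^2+\omega^2}\,t^{\mathsf T}\Big), \tag{4}$$
where a prime on a quadratic form denotes its restriction to $T'$.

## 4. The tangent problem

Let $W$ be a Euclidean space, $B$ a positive definite operator on it, and $A\subseteq W$ non-empty and closed. Define
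$$e(B,A):=\operatorname{tr}B-\inf_\kappa\int\Big\{2|B\nabla\kappa|^2+\tfrac12\operatorname{dist}^2(y,A)\,\kappa^2\Big\}dy, \tag{5}$$
the infimum being over $\kappa\in C_c^\infty(W)$ with $\int\kappa^2=1$.

Write $\kappa$ as $F$ times the square root of the $N(0,B)$ density. Integration by parts gives
$$e(B,A)=\sup_F\ \mathrm E\{F^2V_A-2|B\nabla F|^2\}\big/\mathrm EF^2. \tag{6}$$
Here expectation is under $N(0,B)$, and $V_A(y)=\frac12|y|^2-\frac12\operatorname{dist}^2(y,A)$ is the gain with $J=I$.

Eigenvalue problems of this kind are familiar in the estimation of a normal mean [3, 4, 15, 20], whose connexion with Hyvärinen's score is noted in [9]. The matrix square root in the next lemma is the one that arises in Cohen's improvement of asymmetric linear estimators [5], and in Bogoliubov's ground-state energy for a Bose gas [16].

**Lemma 4.1.** *The function $e(B,\cdot)$ is increasing, translation invariant, zero on singletons, and continuous in Hausdorff distance. If $T$ is a subspace with orthogonal projection $\Pi$, then*
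$$e(B,T)=\operatorname{tr}B-\operatorname{tr}\{B(I-\Pi)B\}^{1/2}=-\frac1\pi\int_0^\infty\log\det\Big(I-\Pi\frac{B^2}{B^2+\omega^2}\Pi\Big)d\omega, \tag{7}$$
*and $e(B,T)\le\operatorname{tr}\Pi B$.*

*Proof.* Monotonicity and invariance are clear. For $A=T$, the substitution $y=Bz$ turns the operator in (5) into $-2\Delta+\frac12z^{\mathsf T}B(I-\Pi)Bz$. The spectrum of $-2\partial^2+\frac12\mu^2z^2$ starts at $\mu$, for each $\mu\ge0$. This proves the first equality in (7), and the case $T=\{0\}$ deals with singletons.

The second equality follows from
$$\int_0^\infty\log\frac{a^2+\omega^2}{b^2+\omega^2}\,d\omega=\pi(a-b)\qquad(a,b\ge0),$$
since the determinant in (7) is $\det\{B(I-\Pi)B+\omega^2\}/\det(B^2+\omega^2)$. The inequality holds because the trace norm of $(I-\Pi)B$ is at least its trace.

If $A$ and $A'$ are within Hausdorff distance $\delta$, then $\operatorname{dist}^2(\cdot,A')\le(1+\delta)\operatorname{dist}^2(\cdot,A)+\delta+\delta^2$. The infimum in (5) lies in $[0,\operatorname{tr}B]$, so continuity follows. □

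**Lemma 4.2.** *Given $k$, $b$ and $\epsilon>0$, there is $\ell<\infty$ with the following property. If $A$ lies in a $k$-dimensional subspace $T$ whose projection satisfies $\|B\Pi\|\le b$, then*
$$e(B,A)\le\epsilon+\sup\{e(B,A'):A'\subseteq A\text{ compact},\ \operatorname{diam}A'\le\ell\}.$$

*Proof.* We use the localisation formula for Schrödinger operators [6, § 3.1]. Take a smooth $\chi$ supported in the unit ball of $T$, with $\int\chi^2=1$. For $z\in T$ put $\chi_z(y):=h^{-k/2}\chi\{(\Pi y-z)/h\}$. Then $\int\chi_z^2\,dz=1$ and
$$\int|B\nabla(\chi_z\kappa)|^2dz\le|B\nabla\kappa|^2+c_kb^2h^{-2}\kappa^2 .$$
So for large $h$, depending only on $k$, $b$ and $\epsilon$, we lose at most $\epsilon$ in (5) by using only test functions supported in some slab $|\Pi y-z|\le h$. We also take $h^2\ge2kb$.

If $\operatorname{dist}(z,A)>2h$, then $\operatorname{dist}^2(y,A)\ge\operatorname{dist}^2(y,T)+h^2$ on the slab. Such a test function gives a value at most $e(B,T)-h^2/2\le0$, which a singleton already achieves. Otherwise, for $y$ in the slab, the nearest points of $A$ lie within $4h$ of $z$. Hence $\ell=8h$ will do. □

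**Lemma 4.3.** *Given $B$ and $\epsilon>0$, there are constants $M$ and $\Lambda$ such that every non-empty closed $A$ admits a vector field $\gamma$ on $W$ with $\|\gamma\|_{C^{1,1/2}}\le\Lambda$ and*
$$\operatorname{tr}\{(I+\nabla\gamma)B\}+\tfrac12|\gamma|^2-\min\{\tfrac12\operatorname{dist}^2(\cdot,A),M\}\le e(B,A)+\epsilon. \tag{8}$$

*Proof.* Put $v:=\frac12\operatorname{dist}^2(\cdot,A)$. Let $\lambda\le\operatorname{tr}B$ be the infimum in (5), and $\lambda_M$ the same infimum with $v$ replaced by $\min(v,M)$.

Choose functions $\chi_1,\chi_2$ of $\operatorname{dist}(\cdot,A)$, with Lipschitz constants $O(M^{-1/2})$ and $\chi_1^2+\chi_2^2=1$, such that $\chi_1=0$ where $v\ge M$ and $\chi_2=0$ where $v\le M/4$. Localisation gives $\lambda_M\ge\min(\lambda,M/4)-O(\|B\|^2/M)$. So $\lambda_M\ge\lambda-\epsilon$ for some $M$ independent of $A$.

By the Allegretto–Piepenbrink theorem [6, Chapter 2], a Schrödinger equation with bounded potential has a positive solution at the bottom of its spectrum. Thus some $\kappa>0$ satisfies
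$$2\operatorname{tr}(B^2\nabla^2\kappa)=\{\min(v,M)-\lambda_M\}\kappa .$$
The coefficient on the right is bounded and Lipschitz, uniformly in $A$. Harnack's inequality and the interior Schauder estimates [13] therefore bound $\gamma:=2B\nabla\log\kappa$ in $C^{1,1/2}$, uniformly in $A$. For this field the left side of (8) is identically $\operatorname{tr}B-\lambda_M$. □

### 4.1. Finite-dimensional approximation

Fix $\theta\in\Theta$, and change coordinates linearly so that $J=I$. We identify $\mathbb R^k$ with the span $T$ of the components of $t$.

Take finite-dimensional spaces $W_1\subseteq W_2\subseteq\cdots$ in $U_\theta$, each containing $T$ and $DT$, whose union is dense in $U_\theta$ for the $C^r$ norm. Give $W_j$ the inner product $g$, and define operators $B_j^\pm$ on it by
$$g(u,B_j^+v)=\mathrm E_\theta(Du\,Dv),\qquad \mathrm E_\theta(u\,B_j^-v)=g(u,v).$$
In a family with tangent space $W_j$, these are the asymptotic covariances of the minimum score estimator and of the maximum likelihood estimator, respectively. Both agree with $D$ on $T$. Hence $\|B_j^\pm\Pi\|$ and $\operatorname{tr}\Pi B_j^\pm=\operatorname{tr}K$ do not depend on $j$.

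**Lemma 4.4.** *The limit $\mathcal E_\theta(A)$ exists. For both signs, $e(B_j^\pm,A)\to\mathcal E_\theta(A)$, uniformly over compact $A$ in any fixed ball of $T$. For each subspace $T'\subseteq T$,*
$$\sup\{\mathcal E_\theta(A):A\subset T'\text{ compact}\}=C_\theta(T').$$

*Proof.* *Spectral measures.* Suppose that $F_j$ are increasing finite-dimensional spaces whose union is a form core for $D$. Let $\pi_j$ be their orthogonal projections, and $D_j$ the operators of the restricted forms. Then $(I+D_j)^{-1}\pi_jv$ is the projection of $(I+D)^{-1}v$ on $F_j$ in the form norm, so it converges to $(I+D)^{-1}v$. By the Stone–Weierstrass theorem, $h(D_j)\pi_j\to h(D)$ strongly for every continuous $h$ on $[0,\infty)$ vanishing at infinity.

By (ii), this applies to $F_j=W_j$, for which $D_j=B_j^-$. It also applies to $F_j=D^{1/2}W_j$, for which $D_j$ is unitarily equivalent to $B_j^+$ through $D^{1/2}$. Indeed, if $v$ is form-orthogonal to all these spaces, then $D^{1/2}v$ is orthogonal to the dense set $(I+D)\bigcup W_j$, so $v=0$.

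Let $\nu_j^\pm$ be the $k\times k$ spectral measure of $B_j^\pm$ on $T$, taken in the inner product $g$. Let $\nu$ be that of $D$ on $D^{1/2}T$, taken in $L^2$. All have total mass $I$ and first moment $K$, and none charges $0$. By the above, $\nu_j^+\to\nu$ weakly. For both signs,
$$\Sigma_j(\omega):=\int\frac{\lambda^2}{\lambda^2+\omega^2}\,\nu_j^\pm(d\lambda)\ \longrightarrow\ \Sigma(\omega):=\int\frac{\lambda^2}{\lambda^2+\omega^2}\,\nu(d\lambda)=I-J_\omega .$$
For the minus sign, use $h(\lambda)=\lambda\omega^2/(\lambda^2+\omega^2)$.

These matrix functions decrease continuously from $I$ to $0$ on $[0,\infty)$, so the convergence is uniform. Their traces all have the same integral. Hence $\Sigma_j^{1/2}\to\Sigma^{1/2}$ both uniformly and in $L^2$.

*Energies.* The form $2\mathrm E|B\nabla F|^2$ in (6) belongs to the Ornstein–Uhlenbeck process with covariance $Be^{-2|\tau|B}$. For $B=B_j^\pm$, let $Y^j$ be the projection of this process on $T$. For a real process $G$ put
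$$\Phi_\tau(G):=\tau^{-1}\log\mathrm E\exp\int_0^\tau G_u\,du .$$
When $A$ is compact, the operator in (5) has compact resolvent and a positive ground state. The Feynman–Kac formula then gives
$$\Phi_\tau\{V_A(Y^j)\}\to e(B_j^\pm,A)\qquad(\tau\to\infty). \tag{9}$$

At frequency $2\omega$, the spectral densities of $Y^j$ and $Y$ are $\Sigma_j(\omega)$ and $\Sigma(\omega)$, where white noise has density $I$. Construct both processes by filtering one white noise through the square roots of these densities. Then the variance and the maximal spectral density of $Z^j:=Y^j-Y$ tend to zero.

Suppose a centred stationary Gaussian process $Z$ has $\mathrm E|Z_0|^2\le\sigma^2$ and spectral density at most $\sigma^2I$. Then $\int_0^\tau|Z_u|\,du$ is a $\sigma\sqrt\tau$-Lipschitz function of the noise, and Gaussian concentration gives $\Phi_\tau(c|Z|)\le c\sigma+c^2\sigma^2/2$. We apply this to $(Y,Z^j/\epsilon)$.

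For $A$ in the ball of radius $\ell$ about $0$, the function $V_A$ is $\ell$-Lipschitz, $V_A(y)\le\ell|y|$, and $\mathrm EV_A(Y_0)\ge-\ell^2/2$. Convexity of $\Phi_\tau$ therefore gives, for $0<\epsilon<1$ and all large $j$,
$$\Phi_\tau\{V_A(Y^j)\}\le(1-\epsilon)\Phi_\tau\{V_A(Y)\}+\epsilon\,\Phi_\tau(\ell|Y|+\ell|Z^j|/\epsilon)\le\Phi_\tau\{V_A(Y)\}+c_\ell\,\epsilon .$$
This is uniform in $\tau$ and $A$, and remains true with $Y$ and $Y^j$ exchanged. With (9), it proves the first two assertions.

*Subspaces.* Let primes denote compression to $T'$. Apply Jensen's inequality to each diagonal entry of $I-\Sigma_j'(\omega)$, in an eigenbasis of that matrix. This gives
$$0\le-\log\det\{I-\Sigma'_j(\omega)\}\le\int\log(1+\lambda^2/\omega^2)\operatorname{tr}(\nu_j^+)'(d\lambda). \tag{10}$$
The right side converges for each $\omega>0$, because the measures converge weakly and have bounded first moments. Its integral over $\omega$ is $\pi\operatorname{tr}K'$, for every $j$ and in the limit.

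Generalised dominated convergence in (7) now shows that $e(B_j^+,T')\to C_\theta(T')$. Lemma 4.2 applies to $A=T'$ with $\ell$ independent of $j$. The last assertion follows from this, monotonicity, translation invariance and the uniform convergence already proved. □

## 5. The minimax regret

**Theorem 5.1.** *Under the assumptions of § 3,*
$$\limsup_{n\to\infty}R_n=e^*:=\sup\{\mathcal E_\theta(A):\theta\in\Theta,\ A\text{ a pattern of }\Theta\text{ at }\theta\},$$
*and $0\le e^*\le\max_\Theta\operatorname{tr}(J^{-1}K)$. If $\Theta$ is semialgebraic, then $R_n\to e^*$.*

As in the sequential theory [1], the lower bound lets Nature choose a dependent law for the data. The upper bound predicts from a slightly enlarged model, a device used for the logarithmic score in [22].

*Proof.* The bounds on $e^*$ come from Lemmas 4.1 and 4.4.

*Step 1: the lower bound.* Let $A$ be a finite pattern at $\theta^\circ$, and use the notation of § 4.1 at that point. Along a subsequence of sample sizes $n=\lceil\rho_l^2\rceil$, there are $\theta_n\to\theta^\circ$ and, for each $a\in A$, points $a_n\to a$ with $\theta_n+a_n/\sqrt n\in\Theta$.

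Fix $j$ and put $B:=B_j^-$. Let $\phi=(\phi_1,\dots,\phi_m)$ be a $g$-orthonormal basis of $W_j$ beginning with $t$, so that $\mathrm E_{\theta^\circ}\phi\phi^{\mathsf T}=B^{-1}$. Put
$$\tilde\phi:=\phi-\mathrm E_{\theta_n}\phi,\qquad y_n:=n^{-1/2}\sum_iB\tilde\phi(x_i).$$
Under $Q_{\theta_n}^n$, the vector $y_n$ converges in law to $N(0,B)$ and has bounded second moments.

Since $B$ agrees with $D$ on $T$, we have $\Pi y_n+n^{-1/2}\sum_is(x_i,\theta_n)\to0$ in mean square. Taylor expansion of $L_n$ at $\theta_n$ thus gives
$$L_n(\theta_n)-L_n^*\ge V_A(y_n)+o(1), \tag{11}$$
with error tending to zero in $L^1(Q_{\theta_n}^n)$.

For $\psi\in C_c^\infty(\mathbb R^m)$, let Nature use the law $P_n\propto e^{\psi(y_n)}Q_{\theta_n}^n$. Its density relative to $Q_{\theta_n}^n$ is bounded uniformly in $n$. The full conditional density of $x_i$ is $p_i=q_{\theta_n}(1+u_i)$, where, uniformly and in $C^r$,
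$$u_i=n^{-1/2}\{B\nabla\psi(y_n)\}^{\mathsf T}\tilde\phi+O(n^{-1}).$$
So (2) gives $\sum_id(p_i,q_{\theta_n})=\frac12|B\nabla\psi(y_n)|^2+o(1)$.

Given $\mathbf x_{-i}$, every act has expected loss at least $H(p_i)=S(p_i,q_{\theta_n})-d(p_i,q_{\theta_n})$. Summing over $i$ and using (11), we obtain along the subsequence
$$\liminf R_n\ge\mathrm E\big[e^\psi\{V_A-\tfrac12|B\nabla\psi|^2\}\big]\big/\mathrm Ee^\psi ,$$
with expectation under $N(0,B)$.

Take $e^\psi=1+F^2/\delta$, with $F\in C_c^\infty$ non-zero. Then $\frac12e^\psi|B\nabla\psi|^2\le2|B\nabla F|^2/\delta$. Letting $\delta\to0$ and using (6), we find that the lower limit is at least $e(B_j^-,A)$. Letting $j\to\infty$, it is at least $\mathcal E_{\theta^\circ}(A)$.

Subsets of patterns are patterns, and $\mathcal E_{\theta^\circ}$ is Hausdorff continuous by Lemmas 4.1 and 4.4. Finite patterns therefore suffice, and $\limsup R_n\ge e^*$.

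Now suppose that $\Theta$ is semialgebraic, and fix $\delta>0$. Consider the set of $\rho>0$ for which some $\theta\in\Theta$ within $\delta$ of $\theta^\circ$ has $\operatorname{dist}\{a,\rho(\Theta-\theta)\}<\delta$ for all $a\in A$. This set is unbounded, and is semialgebraic by the Tarski–Seidenberg theorem. So it contains a half-line. The argument above then runs along all $n$, giving $\liminf R_n\ge e^*$.

*Step 2: a rule near one point of the model.* Fix $\epsilon>0$ and $\theta^\circ\in\Theta$. Take $\ell$ from Lemma 4.2. Choose $j$ so that, with $B:=B_j^+$, we have $|e(B,A)-\mathcal E_{\theta^\circ}(A)|\le\epsilon$ for all $A$ in the ball of radius $\ell$. For $\delta>0$ put
$$A_n:=\{\sqrt n(\theta-\theta^\circ):\theta\in\Theta,\ |\theta-\theta^\circ|\le\delta\}.$$

We claim that, for some $\delta$, we have $e(B,A_n)\le e^*+3\epsilon$ for all large $n$. If not, then along sequences $\delta\to0$ and $n\to\infty$, Lemma 4.2 supplies subsets of $A_n$ of diameter at most $\ell$ on which $e(B,\cdot)$ exceeds $e^*+2\epsilon$. Translate each so that it contains $0$, and pass to a Hausdorff limit. The limit is a pattern at $\theta^\circ$ with energy at least $e^*+\epsilon$, a contradiction.

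Fix such a $\delta$, and let $\gamma_n$ be the field given by Lemma 4.3 for $A_n$.

With $\phi$ a basis as in Step 1, enlarge the model to
$$\bar q_\vartheta:=q_{\theta^\circ+\Pi\vartheta}+q_{\theta^\circ}\sum_{c>k}\vartheta_c\phi_c,$$
for $\vartheta$ near $0$ in $\mathbb R^m$. Put $f_P(\vartheta):=S(P,\bar q_\vartheta)$, $\sigma:=\nabla_\vartheta S(\cdot,\bar q_\vartheta)$ and $H_\Theta(P):=\min_\Theta S(P,Q_\theta)$.

At $(P,\vartheta)=(Q_{\theta^\circ},0)$ we have $\nabla f_P=0$, $\nabla^2f_P=I$ and $\mathrm E_P\sigma\sigma^{\mathsf T}=B$. By (3), $\theta^\circ$ is the only minimiser of $S(Q_{\theta^\circ},Q_\theta)$ over $\Theta$. So for any $\eta>0$ there are a ball $\mathcal B$ about $0$, of radius at most $\delta$, and an open neighbourhood $\mathcal U$ of $Q_{\theta^\circ}$ in $\mathcal P$, such that for all $P\in\mathcal U$:

- $\|\nabla^2f_P-I\|\le\eta$ on $\mathcal B$;
- the minimiser $\hat\vartheta(P)$ of $f_P$ on $\mathcal B$ lies in $\frac12\mathcal B$;
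- every $\theta$ attaining $H_\Theta(P)$ lies in $\theta^\circ+\mathcal B$;
- $B_P:=(\nabla^2f_P)^{-1}\mathrm E_P\sigma\sigma^{\mathsf T}$, evaluated at $\hat\vartheta(P)$, is within $\eta$ of $B$.

Define
$$y(P):=\sqrt n\,\hat\vartheta(P),\qquad\vartheta^*(P):=\hat\vartheta(P)+n^{-1/2}\gamma_n\{y(P)\},\qquad a(P):=S(\cdot,\bar q_{\vartheta^*(P)}).$$

From now on $P$ is the empirical distribution of $\mathbf x$, and $P_i$ is that of $\mathbf x_{-i}$. The rule $\alpha_i=a(P_i)$ has regret
$$\operatorname{Reg}(a)=n\{\mathrm E_Pa(P)-H_\Theta(P)\}+\sum_i\{a(P_i)-a(P)\}(x_i). \tag{12}$$
We estimate this uniformly for $P$ in a compact subset of $\mathcal U$.

Expand $f_P$ about $\hat\vartheta(P)$. The first term of (12) is at most
$$\tfrac12(1+\eta)|\gamma_n(y)|^2-\tfrac12(1-\eta)\operatorname{dist}^2(y,A_n).$$

For the second term, $\nabla f_{P_i}\{\hat\vartheta(P)\}=-\sigma(x_i)/(n-1)$, and so
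$$\hat\vartheta(P_i)-\hat\vartheta(P)=n^{-1}(\nabla^2f_P)^{-1}\sigma(x_i)+O(n^{-2}).$$
The Hölder bound on $\nabla\gamma_n$ gives
$$\vartheta^*(P_i)-\vartheta^*(P)=\{I+\nabla\gamma_n(y)\}\{\hat\vartheta(P_i)-\hat\vartheta(P)\}+O(n^{-5/4}).$$
The second term of (12) is therefore $\operatorname{tr}[\{I+\nabla\gamma_n(y)\}B_P]+o(1)$.

The constants $M$ and $\Lambda$ in Lemma 4.3 do not depend on $\eta$ or $n$. So for $\eta$ small enough and all large $n$, (8) yields
$$\operatorname{Reg}(a)\le e^*+5\epsilon. \tag{13}$$

*Step 3: a rule near the whole model.* Metrise $\mathcal P$ by the bounded-Lipschitz distance, so that $P_i$ is within $O(1/n)$ of $P$. Cover $\mathcal M:=\{Q_\theta:\theta\in\Theta\}$ by finitely many neighbourhoods $\mathcal U_l$ from Step 2, with rules $a^l$. Take Lipschitz functions $\chi_l\ge0$, compactly supported in $\mathcal U_l$, that sum to $1$ near $\mathcal M$.

There put $a^0:=\sum_l\chi_la^l$, and elsewhere let $a^0$ be a fixed act. For $P$ near $\mathcal M$,
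$$\operatorname{Reg}(a^0)=\sum_l\chi_l(P)\operatorname{Reg}(a^l)+\sum_i\sum_l\{\chi_l(P_i)-\chi_l(P)\}\,a^l(P_i)(x_i).$$
The coefficients in the last term are $O(1/n)$, and sum to zero over $l$.

Suppose that $P\to Q_\theta\in\operatorname{supp}\chi_l$ and $n\to\infty$. Then $a^l(P_i)\to S(\cdot,Q_\theta)$ uniformly, because $\hat\vartheta$ is continuous and, by propriety, recovers $Q_\theta$ at $Q_\theta$. This limit does not depend on $l$, so the last term tends to zero.

By compactness and (13), there is therefore $\delta_1>0$ such that, for all large $n$,
$$\operatorname{Reg}(a^0)\le e^*+6\epsilon\qquad\text{whenever }\operatorname{dist}(P,\mathcal M)\le2\delta_1 .$$

*Step 4: arbitrary data.* The function $H_\Theta$ is continuous. By (3) and compactness, there are acts $b_1,\dots,b_N$ and $c>0$ such that $\min_l\mathrm E_Pb_l\le H_\Theta(P)-2c$ whenever $\operatorname{dist}(P,\mathcal M)\ge\delta_1$.

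Let $b(P)$ be their mixture with weights proportional to $\exp(-\beta\,\mathrm E_Pb_l)$. For a large fixed $\beta$, we have $\mathrm E_Pb(P)\le H_\Theta(P)-c$ on the same set. Since $b(P_i)-b(P)=O(1/n)$, formula (12) gives $\operatorname{Reg}(b)\le O(1)-cn$ there.

Choose a Lipschitz $\zeta:\mathcal P\to[0,1]$ that equals $0$ where $\operatorname{dist}(\cdot,\mathcal M)\le\delta_1$, and $1$ where $\operatorname{dist}(\cdot,\mathcal M)\ge2\delta_1$. Use the rule $(1-\zeta^2)a^0+\zeta^2b$. All the acts involved are uniformly bounded, and $\zeta^2(P_i)-\zeta^2(P)=O\{\zeta(P)/n+n^{-2}\}$.

Writing $\zeta=\zeta(P)$, the regret on every data set is at most
$$(1-\zeta^2)(e^*+6\epsilon)+\zeta^2\{O(1)-cn\}+O(\zeta+1/n)\le e^*+6\epsilon+O(1/n).$$
As $\epsilon$ was arbitrary, $\limsup R_n\le e^*$. □

### 5.1. Regular models

Call $\Theta$ *regular of dimension $p\ge1$* if it lies in a smooth $p$-dimensional submanifold of $\Omega$, and is the closure of its interior in that submanifold. Let $T_\theta$ be the tangent space, and let primes denote restriction to it.

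The minimum score estimator is *efficient* at $\theta$ if its sandwich covariance $J'^{-1}K'J'^{-1}$ equals the inverse Fisher information.

**Theorem 5.2.** *Under the assumptions of § 3, if $\Theta$ is regular of dimension $p$, then*
$$R_n\to\sup_{\theta\in\Theta}C_\theta(T_\theta).$$
*At each $\theta\in\Theta$,*
$$\tfrac12\operatorname{tr}(J'^{-1}K')<C_\theta(T_\theta)\le\operatorname{tr}(J'^{-1}K'),$$
*with equality on the right if and only if the minimum score estimator is efficient at $\theta$. For the logarithmic score, $R_n\to p$.*

*Proof.* Every pattern at $\theta$ lies in $T_\theta$. Conversely, every non-empty compact subset of $T_\theta$ is a pattern along the full sequence $\rho=\sqrt n$: let relative interior points approach $\theta$ slowly enough. So Step 1 applies along all $n$, and the limit follows from Theorem 5.1 and Lemma 4.4.

Take $J=I$. The integrand of (4) is $-\log\det\{I-\Sigma'(\omega)\}$. It exceeds $\operatorname{tr}\Sigma'(\omega)$, whose integral is $\frac\pi2\operatorname{tr}K'$. This gives the lower bound. The upper bound is the integral of (10), with $\nu$ in place of $\nu_j^+$.

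Equality in (10) requires each vector of the eigenbasis to have a spectral measure concentrated at one point. Hence equality holds precisely when the tangent space is spanned by eigenfunctions of $D$. That is equivalent to each component of $s=-Dt$ along the model being a linear combination of the likelihood scores along the model. This is the condition for equality in the information inequality.

For the logarithmic score $D$ is the identity, so $C_\theta(T_\theta)=p$. □

On a finite outcome space we may take $W_j=U_\theta$, with inner product $g$. Then (7) gives the closed form
$$C_\theta(T_\theta)=\operatorname{tr}D-\operatorname{tr}\{D(I-\Pi)D\}^{1/2},$$
where $\Pi$ is the $g$-orthogonal projection on $T_\theta$.

For a continuous illustration, take the score (1) on the circle, with $q_\theta\propto\exp\{\theta(2\cos x+\cos2x)\}$. At $\theta=0$ the measure $\nu$ puts equal mass on $\frac12$ and $2$. Takeuchi's trace there is $5/4$, whereas $C_0(T_0)=5/2-\sqrt{17/8}\approx1.042$.

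### 5.2. Singular models

Theorem 5.1 gives a limit for every compact semialgebraic set of positive distributions on a finite space. Latent class models with cell probabilities bounded below are examples. The next result shows that one singular point can determine the limit.

Let $\mu(a)$ be the lowest eigenvalue of $-\partial^2+(z-a)^2$ on $[0,\infty)$, with Neumann boundary condition. Its minimum $\mu_0\approx0.5901$, attained at some $a>0$, is the de Gennes constant of superconductivity [12, § 3.2].

**Corollary 5.3.** *In the setting of § 3, take the logarithmic score, $k=2$, and the cuspidal curve $\Theta=\{(u^2,u^3):|u|\le\delta\}\subset\Omega$, with $\delta>0$. Then $R_n\to2-\mu_0\approx1.41$.*

*Proof.* Here $D$ is the identity. In coordinates with $J=I$, (9) gives $\mathcal E_\theta(A)=e(I,A)$ on $\mathbb R^2$. Away from the cusp, patterns lie in a line and have energy at most $1$.

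The two branches $\theta_2=\pm\theta_1^{3/2}$ have slopes tending to zero at the cusp. So every pattern there lies in a pair of parallel lines. Conversely, let $\theta_1\to0$ with $\rho\,\theta_1^{3/2}$ held at any positive value. Then $\rho\theta_1\to\infty$, so arbitrarily long pieces of such a pair occur, at any separation.

By Lemma 4.2, the cusp therefore contributes the supremum of $e(I,A)$ over pairs of parallel lines. Separate variables in (5), and write the transverse coordinate as $\sqrt2\,z$. The transverse operator becomes $-\partial^2+(|z|-a)^2$, where $a>0$ is proportional to the separation. Its ground state is even, so its lowest eigenvalue is $\mu(a)$.

Hence $e^*=2-\mu_0$. Since $\Theta$ is semialgebraic, Theorem 5.1 gives convergence. □

Our arguments give no rate of convergence. They also use compactness of the outcome space, positivity of the densities and finite dimensionality of the ambient family. Theorem 2.1 needs little from the model beyond a Lipschitz fitted score, so the Riemannian case may be the easiest one in which to remove the last restriction.
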